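# The price of local similarity in transfer learning of dense non-Gaussian DAGs: a Chebyshev staircase and its collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural transfer learning reconstructs the topological layers of a target directed acyclic graph (DAG) from auxiliary DAGs that resemble it only at some nodes. We determine, up to constant factors, how much data this takes for linear non-Gaussian DAGs on $p$ nodes without sparsity. We assume nondegenerate sub-Gaussian noise bounded away from Gaussianity, covariance matrices of bounded norm, fixed bounds on aggregate downstream effects, and $\tilde n\gtrsim\log p$ observations in each of $K$ auxiliary domains. Each node has its own unknown set of at most $\alpha K$ non-informative domains. If no domain has more than $\sqrt p$ observations, and $\alpha<1/2$ avoids a discrete set of thresholds, the necessary and sufficient number of domains is of order $(p/\tilde n^2)^m\log p$. The integer $m$ has a closed form, jumps at thresholds given by Chebyshev polynomials, and diverges as $\alpha\to1/2$. This staircase collapses when informative domains have effects correlated with those of the target. For every fixed $\alpha<1$, a target sample of size $\log p\lesssim n\le\tilde n$ then suffices exactly when $Kn\tilde n\gtrsim p\log p$.

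## 1 Introduction

Linear non-Gaussian DAGs are attractive models for gene regulatory networks because their edge directions are identifiable from observational data (Shimizu et al., 2006). Their high-dimensional theory has concentrated on a single sparse graph (Wang and Drton, 2020; Zhao et al., 2022; Oh et al., 2025). For a rare disease subtype, one would like to borrow data from related populations. Joint estimation methods do so by assuming a common causal order (Shimizu, 2012; Chen et al., 2021; Chang and Taskin, 2026).

Ren, He and Wang (2023) proposed a much weaker premise. An auxiliary DAG may agree with the target about the position of a single node, and different nodes may rely on different domains. Their method uses the target to detect such domains, and then builds the layers by majority voting. Its guarantee requires a target sample growing cubically with the degree of the precision matrix, and auxiliary samples large enough for each domain to be reliable alone. This leaves open how much local similarity is worth when the target, or every domain, is too small.

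This article answers that question for layer recovery, with no restriction on degrees or depth. Our conditions are uniformly non-Gaussian and sub-Gaussian noise, bounded scales, and fixed bounds $\beta<\bar\beta$ on aggregate effects. The upper bounds need order $\log p$ observations per auxiliary domain. There are three contributions.

First, we find the minimax cost of node-level structural similarity. Let $\alpha<1/2$ bound the fraction of non-informative domains at each node, and put

$$m=1+\left\lfloor\frac{\operatorname{artanh}\sqrt{\alpha/(1-\alpha)}}{\operatorname{artanh}(\beta/\bar\beta)}\right\rfloor .\tag{1.1}$$

Away from the jumps of $m$, a domain with $\tilde n\le\sqrt p$ observations contributes $(\tilde n^2/p)^m$ towards a required total of order $\log p$. Global similarity has $m=1$, so locality can cost an arbitrarily large power of $p$.

Second, when half of the domains may be non-informative, structural similarity gives no worst-case improvement in rate, even if the auxiliary distributions are known.

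Third, a fixed correlation between auxiliary and target effects removes both obstacles. Any fixed positive fraction of such domains is enough. For $\log p\lesssim n\le\tilde n$, the relevant quantity is the *product* of the target sample size and the total auxiliary sample size.

Several ingredients have precedents. The $\sqrt p$ scale for detecting a dense signal is familiar in regression (Ingster et al., 2010). The duality between polynomial approximation and moment matching comes from functional estimation (Lepski et al., 1999; Cai and Low, 2011), and Wu and Yang (2019) use Chebyshev polynomials in a similar way to estimate support size. Checking a short list of candidates against a small trusted sample follows Charikar et al. (2017). Our effect estimates draw on derivatives of the log characteristic function (Yeredor, 2000) and on the robustness to confounding that non-Gaussian noise provides (Mackey et al., 2018; Jin et al., 2025). Xiao et al. (2026) also obtain moment identities from zeros of characteristic functions.

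## 2 Many small domains with local similarity

Consider a gene with effects of size $p^{-1/2}$ on most other genes, and let $Q$ be the sum of their squares. A domain with $\tilde n\ll\sqrt p$ observations cannot reliably tell $Q=0$ from $Q\asymp1$. It can provide a nearly unbiased estimate of $Q$, with variance of order $p/\tilde n^2$.

Averaging these estimates is not enough, since a few non-informative domains with large $Q$ can outweigh many informative ones. We need the *fraction* of domains with $Q=0$. Approximating that indicator by a polynomial of degree $m$ costs variance $(p/\tilde n^2)^m$. This is the source of the staircase.

Local similarity also creates confounding, because a node removed from the target may be a common cause in an auxiliary DAG. Take the auxiliary graph $1\leftarrow3\rightarrow2$ and remove node 3. Node 1 has no descendants, yet its residual on $x_2$ is dependent on $x_2$, by the Darmois–Skitovich theorem. Condition 3 of Ren et al. (2023) excludes this situation. We allow it by working with total effects, which do not change when other coordinates are dropped.

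## 3 DAG similarity measures

### 3.1 Preliminaries

**Notations.** Write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min\{a,b\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A centered vector $Z$ has *proxy* $s^2$ if $Ee^{w^\top Z}\le e^{s^2\|w\|^2/2}$ for all $w$. The Chebyshev polynomial of degree $r$ is $\mathsf T_r$.

**DAG model.** In each domain $x=Bx+\epsilon=A\epsilon$, where $B$ is supported on a DAG and $A=(I-B)^{-1}$. The noises are independent and centered, with variances $\sigma_i^2$. The entry $a_{jl}$ of the column $A_l$ is the total effect of $l$ on $j$. Thus $a_{ll}=1$, and for $j\ne l$ we have $a_{jl}=0$ unless $j$ belongs to the descendant set $\mathrm{de}_l$.

We observe $n$ i.i.d. vectors from the target, indexed by $k=0$, and $\tilde n\geq1$ from each auxiliary domain $k\in[K]$. The samples are independent. Superscripts indicate the domain.

**Topological layers.** Let $t_l$ be the length of the longest directed path starting at $l$ in the target. Set $\mathcal A_t=\{l:t_l=t\}$ and $\mathcal S_t=\{l:t_l\ge t\}$. The goal is to recover every $\mathcal A_t$, which also gives a causal order of the target.

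### 3.2 Two kinds of local similarity

For $l\in\mathcal S_t$, let $\mathbf a^{(k)}_{l,t}$ be the restriction of $A^{(k)}_l$ to $\mathcal S_t\setminus\{l\}$, and let $Q^{(k)}_{l,t}=\|\mathbf a^{(k)}_{l,t}\|^2$. Fix $0<\rho\le\beta<\bar\beta$.

**Definition 1 (Structural similarity).** Domain $k$ is *node-$l$ structure-informative* if $\mathrm{de}^{(k)}_l\cap\mathcal S_{t_l}=\emptyset$ and, when $t_l\ge1$, also $Q^{(k)}_{l,t_l-1}\ge\beta^2$.

This is Definition 1(c) of Ren et al. (2023) with a signal strength attached. It implies

$$Q^{(k)}_{l,t}=0\ \text{ if }t=t_l,\qquad Q^{(k)}_{l,t}\ge\beta^2\ \text{ if }t<t_l.\tag{3.1}$$

**Definition 2 (Effect alignment).** For $t<t_l$, domain $k$ is *$(l,t)$-aligned* if $|\langle\mathbf a^{(0)}_{l,t},\mathbf a^{(k)}_{l,t}\rangle|\ge\rho\|\mathbf a^{(0)}_{l,t}\|$.

Alignment does not require parameters to be close. It allows a small fixed correlation of either sign, and asks for nothing at $t=t_l$.

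## 4 Transfer learning of the layers

### 4.1 Generic framework

The following tool supplies an instrument for each node. Its conditions are stated in Section 4.4, and its construction is in Section A.1.

**Proposition 1.** Suppose a domain satisfies Conditions 1–2. There is $C_0=C_0(L,\nu)$ such that, for $u\ge\log p$ and $N\ge C_0u$, one can construct real functions $\hat h_1,\dots,\hat h_p$ from $N$ observations with the following property. With probability at least $1-e^{-u}$, for all $l$,

$$\|E[\hat h_l(x)x]-A_l\|\le C_0\sqrt{u/N},\qquad E\hat h_l(x)^4\le C_0,$$

where the expectations are over a new observation $x$.

Split each sample into a pilot and $2m$ batches of equal size (three batches in Section 4.3). Construct the instruments from the pilot. Let $Y_l^{(k,b)}$ be the mean of $\hat h_l(x)1\{|\hat h_l(x)|\le\lambda_0\}\,x$ over batch $b$ of domain $k$. The tuning constants $\lambda_0,\lambda,C_1,C_2,r$ in this section are specified in the proofs.

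**Algorithm 1.** Start with $t=0$ and $\hat{\mathcal S}_0=[p]$.

1. For each $l\in\hat{\mathcal S}_t$, restrict the vectors $Y_l^{(k,b)}$ to $\hat{\mathcal S}_t\setminus\{l\}$.
2. Let $\hat{\mathcal A}_t$ consist of the nodes accepted by the rule of Section 4.2 or 4.3.
3. Set $\hat{\mathcal S}_{t+1}=\hat{\mathcal S}_t\setminus\hat{\mathcal A}_t$. Stop if this set or $\hat{\mathcal A}_t$ is empty. Otherwise increase $t$ and repeat.

The bottom-up scheme is that of Zhao et al. (2022). Below we fix $(l,t)$ and drop these subscripts.

### 4.2 Structural transfer by Chebyshev voting

For $j\ge0$ define

$$\tau_j=\mathsf T_j\!\left(\frac{\bar\beta^2+\beta^2}{\bar\beta^2-\beta^2}\right)=\cosh\{2j\operatorname{artanh}(\beta/\bar\beta)\},\qquad \alpha_j=\frac{1-1/\tau_j}{2}.$$

Since $\alpha_j/(1-\alpha_j)=\tanh^2\{j\operatorname{artanh}(\beta/\bar\beta)\}$, the integer in (1.1) is characterized by $\alpha_{m-1}\le\alpha<\alpha_m$. Put

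$$g(q)=\frac1{\tau_m}\mathsf T_m\!\left(\frac{\bar\beta^2+\beta^2-2q}{\bar\beta^2-\beta^2}\right)=\sum_{j=0}^m g_jq^j,\qquad \omega=(\tilde n^2/p)^m .$$

Domain $k$ computes

$$\hat Q_{k,b}=\langle Y^{(k,2b-1)},Y^{(k,2b)}\rangle,\qquad \hat g_k=\sum_{j=0}^m g_j\prod_{b=1}^j\hat Q_{k,b}.$$

Its vote $V_k$ is $\hat g_k$ clipped to $[-\lambda/\omega,\lambda/\omega]$. The node is accepted if

$$K^{-1}\sum_{k=1}^K V_k>(1+\tau_m^{-2})/2.\tag{4.1}$$

Simpler rules replace (4.1) in two cases. If the target term is the larger of the two terms in (4.2) below, accept when $\hat Q_{0,1}<\beta^2/2$. Otherwise, if $\tilde n^2\ge C_1p$, accept when $\hat Q_{k,1}<\beta^2/2$ for a strict majority of the auxiliary domains.

### 4.3 Transfer with aligned effects

If $K>p$, first keep a random subset of $p$ domains and redefine $K=p$. Let $\mathbf Y_b$ have columns $Y^{(1,b)},\dots,Y^{(K,b)}$. Take the leading $r\wedge K$ right singular vectors $v_i$ of $G=\mathbf Y_1^\top\mathbf Y_2/K$, and form the candidate directions $z_i=\mathbf Y_3v_i/\sqrt K$. Add $z_0=Y^{(0,1)}$, computed from one half of the target sample.

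Split the other half into a pilot and a test sample. Obtain $\hat h_l$ from this pilot with $u=5\log p$. For each nonzero $z_i$, let $\hat e_i$ be the median-of-means estimate of $E[\hat h_l(x)z_i^\top x]/\|z_i\|$ on the test sample, using order $\log p$ blocks. Accept the node if every $|\hat e_i|\le C_2\sqrt{\log p/n}$.

### 4.4 Theoretical properties

**Condition 1.** In every domain, $\epsilon_i$ has proxy $L\sigma_i^2$, $\sigma_i^2\ge1/L$, and $\|\mathrm{Cov}(x)\|\le L$.

**Condition 2.** In every domain, each $\epsilon_i/\sigma_i$ has Kolmogorov distance at least $\nu>0$ from $N(0,1)$.

**Condition 3.** In the target, $Q^{(0)}_{l,t_l-1}\ge\beta^2$ whenever $t_l\ge1$. In the auxiliary domains, $Q^{(k)}_{l,0}\le\bar\beta^2$ for all $l$.

The noise laws are unknown and may differ between nodes and domains. The quantity $Q^{(0)}_{l,t_l-1}$ is the sum of the squared coefficients from $l$ into the next layer, so every individual edge may be weak. Under Condition 3 the target satisfies (3.1).

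We consider two classes of models satisfying Conditions 1–3.

- In $\mathcal P_S(\alpha)$, each node has at least $(1-\alpha)K$ structure-informative auxiliary domains.
- In $\mathcal P_E(\alpha)$, each pair $(l,t)$ with $t<t_l$ has at least $(1-\alpha)K$ aligned auxiliary domains.

These sets of domains are unknown and vary with the node. The parameters $L,\nu,\beta,\bar\beta,\rho,\alpha$ are fixed and known. Positive constants $c,C$ depend only on them, and $p\ge C$ throughout.

The lower bounds assume $L\ge(1+\sqrt2\bar\beta)^2$ and $\nu\le\nu_0$, where $\nu_0>0$ is an absolute constant. We call recovery *impossible* if every estimator has error probability at least $1/2$ at some member of the class.

#### 4.4.1 Transfer under structural similarity

For $\alpha<1/2$ define

$$\mathcal I=\frac{n^2}{p}+K\min\left\{\frac{\tilde n^2}{p},\Big(\frac{\tilde n^2}{p}\Big)^m\right\}.\tag{4.2}$$

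**Theorem 1 (Layer recovery).** Let $0\le\alpha<1/2$. If $\tilde n\ge C\log p$ and $\mathcal I\ge C\log p$, the method of Section 4.2 recovers all layers with probability at least $1-1/p$, uniformly over $\mathcal P_S(\alpha)$.

**Theorem 2 (Optimality of the staircase).** Recovery over $\mathcal P_S(\alpha)$ is impossible in each of the following cases.

(a) $0\le\alpha<1/2$, $\alpha\notin\{\alpha_1,\alpha_2,\dots\}$, and $\mathcal I\le c\log p$.

(b) $\alpha\ge1/2$, $K$ is even, and $n^2\le cp\log p$. This holds even if the auxiliary distributions are known.

#### 4.4.2 Transfer under effect alignment

**Theorem 3 (Layer recovery without a majority).** Let $0\le\alpha<1$. The method of Section 4.3 recovers all layers with probability at least $1-1/p$ in each of the following cases.

(a) The model is in $\mathcal P_E(\alpha)$, $C\log p\le n\le\tilde n$, and $Kn\tilde n\ge Cp\log p$.

(b) The target satisfies Conditions 1–3, $n^2\ge Cp\log p$, and the auxiliary data are arbitrary but independent of the target sample.

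**Theorem 4 (Optimality of the product).** Let $0\le\alpha<1$ and $n\le\tilde n$. Recovery over $\mathcal P_E(\alpha)$ is impossible if $n\le c\log p$ or $Kn\tilde n\le cp\log p$.

Theorem 3(b) rules out negative transfer at the level of rates. Theorem 3(a) reduces the target requirement from $\sqrt{p\log p}$ to $\log p$ once the auxiliary domains hold order $p$ observations in total.

#### 4.4.3 Theoretical comparisons

Take $\bar\beta=2\beta$, so that $(\alpha_1,\alpha_2,\alpha_3)=(1/5,\,16/41,\,169/365)$. Table 1 shows the resulting orders when $n=\tilde n\asymp p^{1/4}$.

*Table 1. Necessary and sufficient number of auxiliary domains.*

| $\alpha$ | Structural similarity | Effect alignment |
|---|---|---|
| 0.10 | $p^{1/2}\log p$ | $p^{1/2}\log p$ |
| 0.30 | $p\log p$ | $p^{1/2}\log p$ |
| 0.45 | $p^{3/2}\log p$ | $p^{1/2}\log p$ |
| 0.90 | no even $K$ suffices | $p^{1/2}\log p$ |

## 5 Discussion

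Local similarity can determine the layers of a dense target when no single domain is large enough to do so. Its value depends on what is shared. Shared positions need a majority and cost the exponent $m$, while correlated effects need neither.

The results concern layers and not individual edges, which may be arbitrarily weak here. The hard instances contain hubs, so sparse subclasses may be easier. Some constants come from compactness and may be very large, and no numerical performance is claimed. At a threshold $\alpha=\alpha_j$ with $j\ge1$, we prove the lower bound with exponent $j$ and the upper bound with exponent $j+1$. Sharp rates for $\tilde n\ll\log p$, and for $n\gg\tilde n$ under alignment, remain open.

## Supporting Information

Condition 1 implies that $x$ and each $\epsilon_i$ have proxy $L^2$, and that $\|A\|\le L$. By the Cauchy–Schwarz inequality,

$$\|E[h(x)x]\|\le\sqrt L\,\{Eh(x)^2\}^{1/2}.\tag{A.1}$$

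### A.1 Proof of Proposition 1

Constants here depend only on $(L,\nu)$. Put $\eta=\sqrt{u/N}$, which is small when $C_0$ is large.

**Step 1: zeros.** Let $\mathcal M$ be the set of moment generating functions of variables with proxy $L^2$. Its members are entire and bounded by $e^{L^2|\zeta|^2/2}$. By tightness and Montel's theorem, every sequence in $\mathcal M$ has a subsequence converging locally uniformly to a member of $\mathcal M$, with weak convergence of the laws.

There is $R$ such that every $\phi_i(\zeta)=Ee^{\zeta\epsilon_i}$ has a zero in $|\zeta|<R$. Otherwise, some sequence of admissible noise laws would have no zeros in growing discs. A subsequential limit would be zero-free by Hurwitz's theorem, hence Gaussian by Hadamard's factorization, with variance at least $1/L$. Weak convergence to a continuous law implies convergence in Kolmogorov distance, which contradicts Condition 2.

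Every limit in $\mathcal M$ equals 1 at the origin and has isolated zeros. The same compactness argument therefore gives constants $r_0,N_0,c_0>0$ such that each member of $\mathcal M$ has:

- no zero in $|\zeta|\le r_0$;
- at most $N_0$ zeros in $|\zeta|\le2R$, counted with multiplicity;
- modulus at least $c_0$ on some centered circle with radius in $[R,2R]$.

**Step 2: a contour identity.** Fix $l$. For a list $b$ of indices, put $x_b=\prod_{j\in b}x_j$ and $M_b(\zeta)=E[x_be^{\zeta x_l}]$. Then $M_\emptyset(\zeta)=\prod_i\phi_i(a_{li}\zeta)$ belongs to $\mathcal M$. Let $\Gamma$ be a centered circle with radius in $[R,2R]$ that avoids its zeros.

Let $N_i$ count the zeros of $\phi_i(a_{li}\zeta)$ inside $\Gamma$. Put $I_l=\{i:N_i>0\}$, $v_i=A_i/a_{li}$ for $i\in I_l$, and $a_0=r_0/(4R)$. Step 1 gives $l\in I_l$ and $\sum_i N_i\le N_0$. It also gives $|a_{li}|\ge2a_0$, and hence $\|v_i\|\le C$, for $i\in I_l$. By acyclicity,

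$$v_l=A_l,\qquad v_l(i)=0\ \text{ and }\ |v_i(i)|\ge1/L\quad\text{for }i\in I_l\setminus\{l\}.\tag{A.2}$$

Define $\mu_l(f)=\sum_{i\in I_l}N_if(v_i)$. For $f(v)=v(j_1)\cdots v(j_s)$ with $s\ge1$,

$$\mu_l(f)=\frac{(-1)^{s-1}}{2\pi\mathrm i\,(s-1)!}\oint_\Gamma\zeta^{s-1}\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{b\in\Pi}\frac{M_b(\zeta)}{M_\emptyset(\zeta)}\,d\zeta,\tag{A.3}$$

where $\Pi$ ranges over partitions of the $s$ positions in the list.

To see this, note that the sum over $\Pi$ is $\partial_{j_1}\cdots\partial_{j_s}\log Ee^{w^\top x}$ evaluated at $w=\zeta e_l$, where $e_l$ is the $l$th coordinate vector. By independence it equals $\sum_i a_{j_1i}\cdots a_{j_si}(\log\phi_i)^{(s)}(a_{li}\zeta)$. Terms with $a_{li}=0$ contribute zero to the integral. For the others, integrate by parts $s-1$ times and apply the argument principle.

Constant polynomials are covered too, because $v_i(l)=1$.

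**Step 3: estimating the contour integrals.** Put $s_0=\lceil4L^2/a_0^2\rceil$, and consider lists of length at most $2s_0+2$. By Taylor expansion, the empirical version of $M_b$ from $N'$ observations has expected uniform error on $|\zeta|\le2R$ at most

$$N'^{-1/2}\sum_{s\ge0}\frac{(2R)^s}{s!}\{E(x_bx_l^s)^2\}^{1/2}\le CN'^{-1/2}.$$

The series converges by the sub-Gaussian moment bounds.

We use the metric median of means (Hsu and Sabato, 2016). Form $\lceil Cu\rceil$ block estimates, and select the one at the center of the smallest uniform-norm ball containing a strict majority of them. By Markov's and Hoeffding's inequalities, most blocks are within $C\eta$ of $M_b$, so the selected $\hat M_b$ is within $3C\eta$. There are at most $p^C$ pairs $(l,b)$. Hence this holds for all of them with probability at least $1-e^{-u}$. We work on that event.

Choose $\Gamma$ to maximize $\min_\Gamma|\hat M_\emptyset|$. Both $|M_\emptyset|$ and $|\hat M_\emptyset|$ are then at least $c_0/2$ on $\Gamma$. Let $\hat\mu_l$ be the real part of the plug-in version of (A.3), extended linearly. Then

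$$|\hat\mu_l(f)-\mu_l(f)|\le C\eta\tag{A.4}$$

simultaneously for all polynomials of degree at most $2s_0+2$ whose coefficients have bounded absolute sum.

**Step 4: isolating $v_l$.** Maintain a set $D$ of processed nodes, initially empty, with estimated columns $\hat A_i$. For $l\notin D$ define

$$J_l=\{i\in D:|\hat a_{li}|\ge a_0\},\qquad f_l(v)=\prod_{i\in J_l}\{1-\hat a_{li}v(i)\}^2,$$

$$\hat U_l=\max_j\big[\hat\mu_l(f_l)\,\hat\mu_l\{f_lv(j)^2\}-\hat\mu_l\{f_lv(j)\}^2\big].$$

Process a node minimizing $\hat U_l$, and set $\hat a_{jl}=\hat\mu_l\{f_lv(j)\}/\hat\mu_l(f_l)$ for all $j$.

Suppose all processed columns have entrywise error at most $e\le a_0/2$. Every $i\in J_l$ then has $|a_{li}|\ge a_0/2$. Thus $|J_l|\le s_0$, and (A.4) applies. Each such $i$ is an ancestor of $l$, so $f_l(v_l)=1$.

Write $w_i=N_if_l(v_i)\ge0$, so that $w_l\ge1$, and let $W_l=\sum_{i\in I_l\setminus\{l\}}w_i$. The population version of $\hat U_l$ is

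$$U_l=\max_j\sum_{\{i,i'\}\subset I_l}w_iw_{i'}\{v_i(j)-v_{i'}(j)\}^2 .$$

Every pair contains an index other than $l$, so $U_l\le CW_l$. Taking $j$ to be the index $i\ne l$ of largest weight, (A.2) gives $U_l\ge W_l/(N_0L^2)$.

Some $l^*\notin D$ has all its ancestors in $D$. Each $i\in I_{l^*}\setminus\{l^*\}$ lies in $J_{l^*}$, and $|1-\hat a_{l^*i}/a_{l^*i}|\le e/(2a_0)$. Hence $W_{l^*}\le Ce^2$. For the selected node $l$, (A.4) gives $U_l\le U_{l^*}+C\eta$. Therefore

$$\big\|\mu_l(f_lv)/\mu_l(f_l)-A_l\big\|\le CW_l\le C(e^2+\eta).\tag{A.5}$$

The new column has entrywise error at most $C_*(e^2+\eta)$, with $C_*$ independent of $e$. Take $e=2C_*\eta$. For small $\eta$ we have $e^2\le\eta$ and $e\le a_0/2$, so the induction continues through all nodes.

**Step 5: the instrument.** Expand $\mu_l\{f_lv(j)\}/\mu_l(f_l)$ using (A.3). In each partition, exactly one block contains the last position. The expression therefore equals $E[h_l(x)x_j]$, where

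$$h_l(x)=\operatorname{Re}\sum_b\oint_\Gamma c_b(\zeta)x_be^{\zeta x_l}\,d\zeta .$$

The sum runs over boundedly many lists from $J_l$, and the bounded coefficients $c_b$ do not depend on $j$.

Replacing $M_b$ and $\mu_l(f_l)$ by their estimates changes these coefficients by at most $C\eta$. This defines $\hat h_l$. The variables $x_be^{\zeta x_l}$ have bounded fourth absolute moments, so $E(\hat h_l-h_l)^2\le C\eta^2$ and $E\hat h_l^4\le C$. Now apply (A.1) and (A.5). ∎

### A.2 Properties of the batch estimates

Fix a small $\varepsilon\in(0,1)$ and a domain with $n_k\ge C\log p$ observations. Apply Proposition 1 with $u=cn_k$. By (A.1) and the fourth moment bound, truncation changes $E[\hat h_lx]$ by at most $C/\lambda_0$.

Take $c$ small and $\lambda_0$ large. Then the pilot is *good* with probability at least $1-e^{-cn_k}$, in the following sense. Given the pilot, the batches are independent and, for every $l$,

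$$EY_l^{(k,b)}=\theta_l^{(k)},\qquad\|\theta_l^{(k)}-A_l^{(k)}\|\le\varepsilon,\qquad Y_l^{(k,b)}-\theta_l^{(k)}\text{ has proxy }C/n_k.\tag{A.6}$$

The last property holds because the truncated instrument is bounded. Its constant depends on $\varepsilon$.

We also use the standard net bound (Vershynin, 2018, Section 4.4). If $Z$ is a $d_1\times d_2$ matrix and $v^\top Zw$ has proxy $s^2$ for all unit $v,w$, then

$$\|Z\|\le Cs\sqrt{d_1+d_2+u}\quad\text{with probability at least }1-e^{-u}.\tag{A.7}$$

Algorithm 1 succeeds whenever its rule decides correctly at all the true sets $\mathcal S_t$. These sets are deterministic, and there are at most $p^2$ pairs $(l,t)$. It suffices to bound the error probability for one pair by $p^{-3}$. In Sections A.3–A.4, all vectors are restricted to $\mathcal S_t\setminus\{l\}$.

### A.3 Proof of Theorem 1

Condition on a good pilot, and write $\hat Q=\langle Y^{1},Y^{2}\rangle$. Then

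$$\hat Q-\|\theta\|^2=\langle\theta,Y^1-\theta\rangle+\langle Y^1,Y^2-\theta\rangle .$$

By (A.6) and (A.7), $\|Y^1\|^2\le C(1+p/n_k)$ both in expectation and with probability at least $1-e^{-n_k}$. Conditioning on $Y^1$ gives

$$E\hat Q=\|\theta\|^2,\qquad E\hat Q^2\le C(1+p/n_k^2),\qquad \Pr\big(|\hat Q-\|\theta\|^2|>\varepsilon\big)\le Ce^{-c(n_k\wedge n_k^2/p)}.\tag{A.8}$$

Also $|\|\theta\|^2-Q|\le(2L+1)\varepsilon$.

**The two simple rules.** Take $\varepsilon$ small. In a domain satisfying (3.1), comparing $\hat Q$ with $\beta^2/2$ has error probability $\delta\le Ce^{-c(n_k\wedge n_k^2/p)}$, including pilot failure. This handles the target rule, which is used only when $n^2/p\ge\mathcal I/2$.

The majority rule fails only if at least $(1/2-\alpha)K$ informative domains err. For large $C_1$, this has probability at most

$$2^K\delta^{(1/2-\alpha)K}\le e^{-cK(\tilde n\wedge\tilde n^2/p)}\le p^{-3}.$$

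**The Chebyshev rule.** Now $\tilde n^2<C_1p$ and $K\omega\ge\mathcal I/2$. The polynomial satisfies $g(0)=1$, $|g|\le1/\tau_m$ on $[\beta^2,\bar\beta^2]$, and $-1/\tau_m\le g\le1$ on $[0,\bar\beta^2]$. By (3.1), the average $\bar g=K^{-1}\sum_kg(Q^{(k)})$ obeys

$$\bar g\ge1-\alpha-\alpha/\tau_m\ \text{ if }t=t_l,\qquad \bar g\le\alpha+(1-\alpha)/\tau_m\ \text{ if }t<t_l.$$

At $\alpha=\alpha_m$ both bounds equal $(1+\tau_m^{-2})/2$. Hence $\bar g$ lies on the correct side of the threshold, with margin at least $\Delta=(\alpha_m-\alpha)(1-1/\tau_m)>0$.

Given a good pilot, independence and (A.8) yield $E\hat g_k=g(\|\theta^{(k)}\|^2)$ and $E\hat g_k^2\le C/\omega$. There are three contributions to $EV_k-g(Q^{(k)})$:

- The error in $\theta^{(k)}$ contributes at most $\Delta/8$ for small $\varepsilon$.
- Clipping contributes at most $(\omega/\lambda)E\hat g_k^2\le C/\lambda\le\Delta/8$ for large $\lambda$.
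- Bad pilots contribute at most $(1+\lambda p^m)e^{-c\tilde n}\le\Delta/8$ when $\tilde n\ge C\log p$.

Similarly, $EV_k^2\le C/\omega$ unconditionally. The votes are independent and bounded by $\lambda/\omega$. By Bernstein's inequality, their average is within $\Delta/2$ of its mean except with probability $2e^{-cK\omega}\le p^{-3}$.

The constants are chosen in the order $\varepsilon$, $C_1$, $\lambda$, and finally the constant in the theorem. ∎

### A.4 Proof of Theorem 3

We use a bounded number of events, each of probability at least $1-p^{-5}$. Write $\mathbf a=\mathbf a^{(0)}_{l,t}$, and take $\varepsilon\le\rho/4$.

**The target test.** For unit $w$, the variable $\hat h_l(x)w^\top x$ has bounded variance. The directions $z_i$ are independent of the test sample. Proposition 1 and the median-of-means bound therefore give, for a suitable $C_2$,

$$\big|\hat e_i-\langle\mathbf a,z_i\rangle/\|z_i\|\big|\le C_2\sqrt{\log p/n}.$$

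If $t=t_l$, then $\mathbf a=0$ and the node is accepted, whatever the auxiliary data. If $t<t_l$, then $\|\mathbf a\|\ge\beta$, and it suffices to find $i$ with

$$|\langle\mathbf a,z_i\rangle|/\|z_i\|>2C_2\sqrt{\log p/n}.\tag{A.9}$$

**Part (b).** By (A.6) and (A.7), $\langle\mathbf a,z_0\rangle\ge\beta^2/2$ and $\|z_0\|^2\le C(1+p/n)$. This gives (A.9) when $n^2\ge Cp\log p$.

**Part (a).** If domains were subsampled, Hoeffding's inequality shows that a fraction at least $(1-\alpha)/2$ of those kept are aligned. The sample size hypotheses still hold. We may thus assume $K\le p$, and condition on all pilots being good. By hypothesis,

$$\xi=\Big(1+\frac p{K\tilde n}\Big)\frac{\log p}{n}$$

is smaller than any prescribed constant.

Write $\mathbf Y_b=\Theta+E_b$, where $\Theta$ has columns $\theta^{(k)}$ of norm at most $2L$. Put $G_0=\Theta^\top\Theta/K$. By (A.7), $\|\mathbf Y_b\|^2\le C(K+p/\tilde n)$. Moreover,

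$$K(G-G_0)=E_1^\top\Theta+\mathbf Y_1^\top E_2 .$$

Apply (A.7) to these two $K\times K$ matrices, conditioning on $\mathbf Y_1$ for the second. Since $n\le\tilde n$,

$$\|G-G_0\|^2\le C\Big(1+\frac p{K\tilde n}\Big)\frac{K+\log p}{K\tilde n}\le C\xi .$$

Let $y=\Theta^\top\mathbf a/(\sqrt K\|\mathbf a\|)$. Alignment gives $\|y\|^2\ge\kappa:=(1-\alpha)\rho^2/8$. Also $yy^\top\preceq G_0$ and $\operatorname{tr}G_0\le4L^2$. Choose $r=\lceil16L^2/\kappa\rceil$. For a unit vector $v$ orthogonal to the selected singular vectors, Weyl's inequality gives

$$\langle y,v\rangle^2\le v^\top G_0v\le4L^2/r+2\|G-G_0\|\le\kappa/2 .$$

Hence some selected $v_i$ has $\langle y,v_i\rangle^2\ge\kappa/(2r)$.

This $v_i$ is independent of $E_3$. Thus $\langle\mathbf a,z_i\rangle/\|\mathbf a\|$ differs from $\langle y,v_i\rangle$ by at most $C\sqrt{\log p/(K\tilde n)}\le C\sqrt\xi$. Finally, $\|z_i\|^2\le C\{1+p/(K\tilde n)\}$. The left side of (A.9) is therefore at least $c\,\xi^{-1/2}\sqrt{\log p/n}$, which suffices. ∎

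### A.5 Proofs of Theorems 2 and 4

**A family of models.** Let $p_1=\lfloor p^{1/4}\rfloor$ and $p_2=p-p_1\ge p/2$. The *candidates* $x_1,\dots,x_{p_1}$ are independent and uniform on $[-\sqrt3,\sqrt3]$. The other nodes are

$$x_j=\sum_{i\le p_1}\sqrt{Q_i/p_2}\;s_{ji}x_i+(U_j+Z_j)/\sqrt2 .$$

Here $U_j$ is uniform on the same interval, $Z_j$ is standard normal, and $Q_i\in[0,\bar\beta^2]$. The parameters $s_{ji}$ have a prior of independent uniform signs.

Both noise laws are non-Gaussian, with variance and proxy 1. The smaller of their Kolmogorov distances from $N(0,1)$ defines $\nu_0$. The effect vector of candidate $i$ has squared norm $Q_i$.

By Hoeffding's inequality, the normalized sign vectors have pairwise inner products at most $1/p_1$ in absolute value, except with probability $\sqrt p\,e^{-\sqrt p/4}$. On that event their Gram matrix has norm at most 2, so $\|\mathrm{Cov}(x)\|\le(1+\sqrt2\bar\beta)^2\le L$. Every construction below uses at most $1+p^m\log p$ sign matrices under the hypothesis of Theorem 2(a), and only one otherwise. So Condition 1 holds with prior probability tending to one.

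**Reduction to Fano's inequality.** Under hypothesis $l\in[p_1]$, the target has $Q_l=\beta^2$ and all other $Q_i=0$. Thus $\mathcal A_1=\{l\}$. Let $P_l$ be the law of the data averaged over the prior, and let $P_0$ be a reference law with an empty target graph. Fano's inequality states that

$$p_1^{-1}\sum_lP_l(\hat{\mathcal A}_1=\{l\})\le\frac{\max_l\mathrm{KL}(P_l\|P_0)+\log2}{\log p_1}.$$

If each prior gives the class probability at least $3/4$, and each divergence is at most $(\log p_1)/8$, recovery is impossible for large $p$.

To bound $\mathrm{KL}(P_l\|P_0)$, reveal the $U_j$ and all parameters of the candidates other than $l$. This can only increase the divergence. Condition on them and on the candidate values, whose joint law is the same under $P_l$ and $P_0$. A domain with $N$ observations then reduces, by sufficiency, to

$$N\big(\sqrt{\gamma Q_l/p_2}\;s_{\cdot l},\,I_{p_2}\big),$$

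where $\gamma\le6N$ is twice the sum of the squared observations of $x_l$. Let $F_Q$ be this law with $Q_l=Q$, averaged over the signs. Then

$$\int\frac{dF_Q\,dF_{Q'}}{dF_0}=\cosh^{p_2}\!\Big(\frac{\gamma\sqrt{QQ'}}{p_2}\Big)=\sum_{j\ge0}c_j(QQ')^j,\qquad0\le c_j\le\frac{(36N^2/p)^j}{j!}.\tag{A.10}$$

The bound holds because the series of $e^{z^2/2}$ dominates that of $\cosh z$ coefficientwise. Since $\mathrm{KL}\le\log(1+\chi^2)$,

$$\mathrm{KL}(F_{\beta^2}\|F_0)\le36\beta^4N^2/p.\tag{A.11}$$

**Theorem 2(b).** Let half of the auxiliary graphs be empty. In the other half, give each candidate $i$ the single child $p_1+i$, with coefficient $\beta$. The first half is informative for all target leaves, and the second half for $l$. These distributions do not depend on $l$, so (A.11) for the target proves the claim.

**Theorem 2(a), first construction.** Give every auxiliary domain the same $Q_i$ as the target, with independent signs. All domains are then informative at all nodes. By (A.11), the divergence is at most $C(n^2+K\tilde n^2)/p$.

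This proves the claim if $m=1$ or $\tilde n^2\ge p$. For $m\ge2$, put $C_3=(\alpha-\alpha_{m-1})^{-2}$. The same construction works when $\tilde n^2<p$ and $K\le C_3\log p$, because

$$K\tilde n^2/p=(K\omega)^{1/m}K^{1-1/m}\le c^{1/m}C_3^{1-1/m}\log p .$$

**Theorem 2(a), moment matching.** It remains to treat $m\ge2$, $\tilde n^2<p$ and $K>C_3\log p$. Let $\beta^2=q_0<\dots<q_{m-1}=\bar\beta^2$ be the points at which

$$\mathsf T_{m-1}\!\left(\frac{\bar\beta^2+\beta^2-2q_i}{\bar\beta^2-\beta^2}\right)=(-1)^i .$$

Lagrange interpolation gives weights $\ell_i$ of sign $(-1)^i$ such that $f(0)=\sum_i\ell_if(q_i)$ for every polynomial of degree below $m$. Taking $f=1$, and then the displayed polynomial, shows that $\sum_i\ell_i=1$ and $\sum_i|\ell_i|=\tau_{m-1}$. Therefore

$$H_0=(1-\alpha_{m-1})\delta_0+\sum_{i\text{ odd}}\frac{|\ell_i|}{\tau_{m-1}}\delta_{q_i},\qquad H_1=\alpha_{m-1}\delta_0+\sum_{i\text{ even}}\frac{\ell_i}{\tau_{m-1}}\delta_{q_i}$$

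are probability measures. Their difference is $H_0-H_1=(\delta_0-\sum_i\ell_i\delta_{q_i})/\tau_{m-1}$, so their first $m-1$ moments agree.

Under $P_0$, draw every auxiliary $Q_i$ independently from $H_0$. Under $P_l$, use $H_1$ for candidate $l$ instead. Signs are independent across domains.

Under $P_l$, each candidate has a $\mathrm{Binomial}(K,\alpha_{m-1})$ number of non-informative domains, and the other nodes have none. By Hoeffding's inequality, all these numbers are at most $\alpha K$ except with probability $p_1p^{-2}$.

Write $F_H=\int F_Q\,dH(Q)$. Since $F_{H_0}\ge F_0/2$, (A.10) gives

$$\mathrm{KL}(F_{H_1}\|F_{H_0})\le2\sum_{j\ge m}c_j\Big\{\int Q^j\,d(H_1-H_0)\Big\}^2\le2\sum_{j\ge m}\frac{(36\bar\beta^4\tilde n^2/p)^j}{j!}\le C\omega .$$

Summing over the domains gives $\mathrm{KL}(P_l\|P_0)\le C\mathcal I$. This proves Theorem 2. ∎

**Theorem 4.** Give all auxiliary domains $Q_i=\beta^2$ for every candidate, and use one sign matrix in all domains, including the target. Every auxiliary domain is $(l,0)$-aligned, because $\rho\le\beta$.

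Pool the auxiliary samples and make the same reduction. Each of the $p_2$ coordinates gives an independent pair $(X_0,X_1)\sim N(s(u_0,u_1),I_2)$, where $s$ is a uniform sign and

$$u_0^2\le6n\beta^2/p_2,\qquad u_1^2\le6K\tilde n\beta^2/p_2 .$$

Under $P_0$ the first mean is zero. The likelihood ratio is

$$e^{-u_0^2/2}\{\cosh(u_0X_0)+\tanh(u_1X_1)\sinh(u_0X_0)\}.$$

Its second moment under $P_0$ is $\cosh(u_0^2)+\sinh(u_0^2)\,E\tanh^2(u_1X_1)$. Also $E\tanh^2(u_1X_1)\le1\wedge u_1^2(1+u_1^2)\le2u_1^2$. Hence

$$\mathrm{KL}(P_l\|P_0)\le p_2\big(u_0^4/2+2u_0^2u_1^2\big)\le CKn\tilde n/p,$$

where the last step uses $n\le\tilde n$. Revealing the signs gives the second bound $\mathrm{KL}(P_l\|P_0)\le p_2u_0^2/2\le3\beta^2n$. Under either hypothesis of the theorem, Fano's inequality applies. ∎
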